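\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Sieve}{\mathsf{Sieve}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Capped Quantitative Group Testing by a Weighted Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In capped Quantitative Group Testing, a hidden set of at most $k$ out of $n$
elements has to be recovered from queries that count hidden elements, but only
up to a cap $\alpha$. Kowalski and Pajak gave an explicit non-adaptive solution
with a nearly optimal number of queries, few queries per element, and fast
decoding. We give a short proof of their theorem, with all of its bounds and for
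every $\alpha\ge 1$. The idea is to give weight $1$ to each undiscovered element
and weight $1/\alpha$ to each discovered one. A divisibility argument isolates
an undiscovered element in any set of small weight, and averaging provides such
a set. These two steps replace the three selector constructions and the phased
decoding of the original proof.
\end{abstract}

\section{Introduction}

Group Testing, which goes back to Dorfman~\cite{Dorfman}, asks to determine an
unknown subset $K$ of an $n$-element domain $N$, given that $|K|\le k$. A query
is a set $Q\subseteq N$, and the feedback to it is a function of $Q\cap K$. The
two classical feedbacks are beeping, which reveals whether the intersection is
empty, and the quantitative feedback, which reveals its size. They are the
extreme cases $\alpha=1$ and $\alpha=k$ of the \emph{capped} feedback
\[
\cF_\alpha(Q\cap K)=\min\{|Q\cap K|,\alpha\}\ .
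\]
We consider deterministic non-adaptive solutions, so one sequence of queries has
to work for all hidden sets.

\subsection{Our results}

\paragraph{Main result -- A short proof of the constructive upper bound.}
We prove the main theorem of Kowalski and Pajak~\cite[Theorem~1]{KP21}.

\begin{theorem}\label{thm:main}
For all integers $1\le\alpha\le k\le n$ one can construct, deterministically and
in time polynomial in $n$, a sequence of
\[
m=O\left(\min\left\{\left(\frac{k}{\alpha}\right)^2\log^3 n,\
\frac{n}{\alpha}\polylog n\right\}+k\polylog n\right)
\]
non-adaptive queries with the following properties. Each element belongs to
$O(\frac{k}{\alpha}\log^2 n+\polylog n)$ queries, and each set of at most $k$
elements can be decoded from its $\cF_\alpha$ feedback in time
$O(m+\frac{k^2}{\alpha}\log^2 n+k\polylog n)$.
\end{theorem}

\paragraph{Technique -- One weight for two obstacles.}
A query containing an undiscovered element may fail to expose it for two
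reasons. It may contain one more undiscovered element, or it may be saturated by
$\alpha$ discovered ones. With weights $1$ and $1/\alpha$, respectively, the two
obstacles become one: the other elements of the query weigh at least $1$. We
show that in a set of weight at most $t$ this obstacle is removed by passing to
a residue class modulo some prime of size $O(t\log n)$. Now either the whole
domain weighs at most $2k/\alpha$, or the undiscovered elements carry at least
half of the weight. In the latter case, averaging finds a set of polylogarithmic
weight in a fixed, weakly expanding family. Either way we expose \emph{one} new
element, and this is all that a greedy decoder needs.

Table~\ref{tab:compare} shows what becomes of each part of the original proof.
We quote two results: Chebyshev's bound on primes, and the disperser
of~\cite{TUZ}, which is a black box in~\cite{KP21} as well. No lemma
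of~\cite{KP21} is used.

\begin{table}[t]
\centering
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
Proof in~\cite{KP21} & This proof\\
\midrule
Strong selectors, and a separate Reed--Solomon analysis of Strong Selectors
under Interference
& One divisibility argument (Lemma~\ref{lem:sieve})\\ \midrule
Selectors under Interference, each isolating a constant fraction of the elements
& One light set, found by averaging (Lemma~\ref{lem:small})\\ \midrule
Decoding in phases, with a halving invariant
& One greedy loop (Lemma~\ref{lem:decode})\\ \midrule
A third type of selector and a second induction for the $n/\alpha$ bound
& A corollary of the case $\alpha=k$ (Lemma~\ref{lem:large})\\
\bottomrule
\end{tabular}
\caption{Components of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\paragraph{Document structure.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes
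the model. Section~\ref{sec:main} states two tools and derives
Theorem~\ref{thm:main} from them. The tools are proved in
Section~\ref{sec:tools}, and Section~\ref{sec:discussion} contains closing
remarks.

\section{Previous and related work}\label{sec:related}

For beeping, explicit solutions with $O(k^2\log^2 n)$ and $O(k^2\log n)$ queries
are due to Kautz and Singleton~\cite{KS} and to Porat and Rothschild~\cite{PR},
respectively. For general $\alpha$, Kowalski and Pajak~\cite{KP21} gave
Theorem~\ref{thm:main} together with a lower bound that matches its number of
queries up to a polylogarithmic factor; see also their conference
paper~\cite{KP22}. Theirs is the closest work and the only proof of the theorem
known to us. Our comparisons refer to the version~\cite{KP21}.

Several ideas are kept from that proof: looking for a query with one
undiscovered element and few discovered ones, using a disperser while many
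elements are undiscovered, and cutting queries into pieces of size $\alpha$.
Refining the neighborhoods of a disperser by a small code goes back to the
selectors of Indyk~\cite{Indyk} and of Chlebus and Kowalski~\cite{CK}, and
dispersers were used as weak expanders in~\cite{BMVZ}. Querying residue classes
modulo primes is the Chinese Remainder Sieve of Eppstein, Goodrich and
Hirschberg~\cite{EGH}, which also underlies the streaming summary of~\cite{GM};
Lemma~\ref{lem:sieve} is a weighted form of their argument. Reading an
identifier from its bits and their complements is standard~\cite{SAFFRON}, and
appears in~\cite{KP21} as Balanced IDs. The greedy loop is the peeling procedure
known from invertible Bloom lookup tables~\cite{IBLT}. Our contribution is the
weight, and the observation that with it a single lemma, isolating a single
element, suffices in every regime.

The weight also avoids a difficulty in~\cite{KP21}. In Case~2 of the proof of
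Theorem~4 there, the disperser alone has to keep the discovered elements below
the cap. With $\ell$ undiscovered elements, the inequality used requires
$\ell=\Omega(\delta k/\alpha)$, where $\delta=O(\log^3 n)$ is the entropy loss,
whereas only $\ell=\Omega(k/\alpha)$ is assumed. Raising the threshold repairs
that step, but increases the power of $\log n$ in the quadratic term. Our sieve
thins out both kinds of elements, so the exponent $3$ does not depend on the
disperser. We also cover $\alpha=1$, for which the threshold $k/(\alpha-1)$
of~\cite{KP21} is undefined.

\section{The model and the problem}\label{sec:model}

Let $N=\{0,\dots,n-1\}$ with $n\ge2$, and write its elements with
$b=\lceil\log_2 n\rceil$ bits. The construction receives $n,k,\alpha$ and
outputs the queries. The decoder receives $f(Q)=\cF_\alpha(Q\cap K)$ for every
query $Q$ and must output $K$. Time is counted in operations on $O(\log n)$-bit
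words. As in~\cite{KP21}, the decoder can look up where a given element occurs;
these lists are produced by the construction.

Families of subsets of $N$ may contain repeated members. The \emph{degree} of a
family is the largest number of its members that share an element. A set
\emph{meets} another one if they intersect.

\section{Polynomial-time construction and decoding}\label{sec:main}

\subsection{Combinatorial tools}

\paragraph{States and weights.}
A \emph{state} is a pair $(A,R)$ of disjoint subsets of $N$ with $|A|+|R|\le k$.
We think of $A$ as the already discovered part of $K$ and of $R$ as the rest. In
a given state, the \emph{weight} of $X\subseteq N$ is
\[
w(X)=|X\cap R|+\frac{|X\cap A|}{\alpha}\ ,
\]
and $X$ is \emph{good} if $|X\cap R|=1$ and $|X\cap A|<\alpha$. A family is
\emph{$\alpha$-isolating} if it has a good member in every state with
$R\neq\emptyset$.

\paragraph{Sieves.}
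For real $t\ge1$, let $P_t$ be the shortest initial segment of the primes whose
product is at least $n^t$. For $X\subseteq N$, let $\Sieve(X,t)$ consist of the
sets
\[
\{u\in X : u\equiv r \pmod p\}\ ,\qquad p\in P_t,\quad 0\le r<p\ .
\]
By Chebyshev's bound, the product of the primes up to $x\ge 2$ is
$2^{\Omega(x)}$, so all primes in $P_t$ are $O(t\log n)$. Hence $\Sieve(X,t)$
has size $O(t^2\log^2 n)$ and degree $O(t\log n)$.

\begin{lemma}\label{lem:sieve}
In any state, if $X$ meets $R$ and $w(X)\le t$, then $\Sieve(X,t)$ has a good
member.
\end{lemma}

\paragraph{Blocks.}
The second tool is a family with weak expansion. It does not depend on the cap.

\begin{lemma}\label{lem:blocks}
For some integer $L=O(\polylog n)$ one can construct in polynomial time a family
$\cB$ of at most $kL$ subsets of $N$, called \emph{blocks}, such that $\cB$ has
degree at most $L$ and every $R\subseteq N$ with $|R|\le k$ meets at least
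$|R|/L$ blocks.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:tools}.

\subsection{Queries, decoding and analysis}

\paragraph{Constructing an isolating family.}
We sieve the whole domain and every block:
\[
\cC_\alpha=\Sieve(N,2k/\alpha)\ \cup\ \bigcup_{B\in\cB}\Sieve(B,2L^2)\ .
\]

\begin{lemma}\label{lem:small}
The family $\cC_\alpha$ is $\alpha$-isolating. It has size
$O((k/\alpha)^2\log^2 n+k\polylog n)$ and degree
$O((k/\alpha)\log n+\polylog n)$.
\end{lemma}

\begin{proof}
Fix a state with $R\ne\emptyset$, and note that $w(N)\le|R|+k/\alpha$. If
$|R|\le k/\alpha$, then $w(N)\le 2k/\alpha$, and Lemma~\ref{lem:sieve} applies
to $N$. Otherwise $w(N)\le2|R|$, so the weights of all blocks sum to at most
$2L|R|$. At least $|R|/L$ blocks meet $R$. One of these therefore weighs at most
$2L^2$, and Lemma~\ref{lem:sieve} applies to it.

The sieve of $N$ accounts for the first term of each bound. The sieves of the
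blocks add $O(kL^5\log^2 n)$ to the size and $O(L^3\log n)$ to the degree.
\end{proof}

\paragraph{A smaller family for large $k/\alpha$.}
Take $\cC_k$, the family above built for cap $k$. Cut each $C\in\cC_k$ into
$\lceil|C|/\alpha\rceil$ disjoint pieces of at most $\alpha$ elements, and let
$\cC'_\alpha$ be the family of all pieces.

\begin{lemma}\label{lem:large}
The family $\cC'_\alpha$ is $\alpha$-isolating. It has size
$O((n/\alpha+k)\polylog n)$ and degree $O(\polylog n)$.
\end{lemma}

\begin{proof}
Fix a state with $R\neq\emptyset$. By Lemma~\ref{lem:small}, some $C\in\cC_k$
contains exactly one element of $R$. The piece of $C$ holding this element has
at most $\alpha-1$ other elements, so it is good. By the same lemma, $\cC_k$ has
size $O(k\polylog n)$ and degree $\Delta=O(\polylog n)$. Cutting preserves the
degree, and the number of pieces is at most
$\sum_{C\in\cC_k}(1+|C|/\alpha)\le|\cC_k|+n\Delta/\alpha$.
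\end{proof}

\paragraph{Queries and the decoding algorithm.}
Given an $\alpha$-isolating family $\cC$, we ask the queries
\[
C_{i,s}=\{u\in C:\text{bit $i$ of $u$ equals $s$}\}\ ,\qquad
C\in\cC,\quad 0\le i<b,\quad s\in\{0,1\}\ .
\]
Algorithm~\ref{alg:decode} decodes the feedback. It keeps the numbers
$|C\cap A|$ and $|C_{i,s}\cap A|$ in counters.

\begin{algorithm}[ht]
$A\leftarrow\emptyset$, and push all members of $\cC$ on a stack\;
\While{the stack is not empty}{
  pop a set $C$\;
  \If{$|C\cap A|<\alpha$ and for each $i$ exactly one $s_i\in\{0,1\}$ has
      $f(C_{i,s_i})>|C_{i,s_i}\cap A|$}{
    add $v=\sum_i s_i2^i$ to $A$ and update the counters\;
    push all members of $\cC$ that contain $v$\;
  }
}
\KwRet{$A$}
\caption{Greedy decoding.}\label{alg:decode}
\end{algorithm}

\begin{lemma}\label{lem:decode}
Let $\cC$ be $\alpha$-isolating and of degree $\Delta$. Then there are
$m=2b|\cC|$ queries, each element is in at most $b\Delta$ of them, and
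Algorithm~\ref{alg:decode} returns $K$ in time $O(m+kb\Delta)$.
\end{lemma}

\begin{proof}
The two counts follow from the definition of the queries. Suppose that
$A\subseteq K$, as is the case at the start, and put $R=K\setminus A$. If
$|C\cap A|<\alpha$, then for every query $Q\subseteq C$,
\[
f(Q)=\min\{|Q\cap A|+|Q\cap R|,\alpha\}>|Q\cap A|
\quad\Longleftrightarrow\quad Q\text{ meets }R\ .
\]
If $C\cap R$ is empty, no $C_{i,s}$ meets $R$. If it has two or more elements,
then two of them differ in some bit $i$, and both $C_{i,0}$ and $C_{i,1}$ meet
$R$. If it equals $\{v\}$, then $C_{i,s}$ meets $R$ exactly when $s$ is bit $i$
of $v$. So the test in the algorithm succeeds if and only if $C$ is good, and
then the element added is the one in $C\cap R$. In particular, $A\subseteq K$ is
preserved, and the test succeeds at most $k$ times.

It follows that at most $|\cC|+k\Delta$ sets are pushed. Each test takes time
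$O(b)$ and each success changes $O(b\Delta)$ counters, which gives the time
bound.

Between iterations, every good member of $\cC$ is on the stack. Indeed, the
popped set is not good at the end of its iteration, and a set can become good
only when one of its elements enters $A$, at which point it is pushed. Thus no
member is good at termination. Since $\cC$ is $\alpha$-isolating, this means
that $R=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\cC_\alpha$ and $\cC'_\alpha$ are constructed in polynomial time, and both
have degree $O((k/\alpha)\log n+\polylog n)$. Apply Lemma~\ref{lem:decode} to
the one with fewer members. Multiplying the sizes and degrees from
Lemmas~\ref{lem:small} and~\ref{lem:large} by $O(\log n)$ gives the stated
numbers of queries and occurrences, and hence also the stated decoding time.
\end{proof}

\section{Proofs for the combinatorial tools}\label{sec:tools}

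\subsection{Sieves}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Fix $v\in X\cap R$ and consider the positive integer
\[
M=\prod_{u\in (X\cap R)\setminus\{v\}}|u-v|^{\alpha}\ \cdot
\prod_{u\in X\cap A}|u-v|
\ \le\ n^{\alpha(w(X)-1)}\ <\ n^{\alpha t}\ \le\ \prod_{p\in P_t}p^{\alpha}\ .
\]
The numbers $p^\alpha$ are pairwise coprime, so $p^\alpha\nmid M$ for some
$p\in P_t$. Then $p$ divides no difference in the first product and fewer than
$\alpha$ differences in the second. This says that
$\{u\in X:u\equiv v\pmod p\}$ is good.
\end{proof}

\subsection{Blocks}

We use the following form of the explicit disperser with error $1/2$. The full
statement, recalled also in~\cite[Theorem~3.8]{BMVZ}, guarantees more right
nodes than we need.

\begin{theorem}[Ta-Shma, Umans and Zuckerman~\cite{TUZ}]\label{thm:TUZ}
There are a constant $c>0$ and a polynomial $D=D(b)$ such that, for all integers
$b\ge1$ and $1\le h\le2^b$, one can construct in time $2^{O(b)}$ a bipartite
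graph $G_h$ with left side $\{0,1\}^b$, left degree at most $D$ and at least
$ch/b^3$ right nodes, in which the neighborhood of any $h$ left nodes contains
at least half of the right nodes.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
For each $h=1,2,4,\dots$ not exceeding $k$ and each right node of $G_h$, take
the set of its neighbors in $N$ as a block. The graph $G_h$ has at most $2hD$
right nodes, since $h$ left nodes reach half of them. So there are at most $4kD$
blocks, and their degree is at most $(b+1)D$. Given a nonempty $R$ with
$|R|\le k$, choose $h$ with $h\le|R|<2h$. Then $R$ meets at least
$ch/(2b^3)\ge c|R|/(4b^3)$ blocks coming from $G_h$. Thus
$L=\lceil4bD+4b^3/c\rceil$ has all the required properties.
\end{proof}

\section{Discussion and open directions}\label{sec:discussion}

Primes were chosen for simplicity, and a better code improves
Theorem~\ref{thm:main}. For $t\ge2$ with $t^2\ln n<n$, Porat and
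Rothschild~\cite{PR} construct in polynomial time $n$ words of length
$O(t\log n)$ over $O(t)$ symbols, any two of which agree in at most a $1/t$
fraction of positions. Assign these words to the elements and, for each
position, partition $X$ by the symbol there. Averaged over positions, the other
elements in the class of $v$ weigh at most $(t-1)/t<1$, so one such class is
good. This proves Lemma~\ref{lem:sieve} for a family of size $O(t^2\log n)$ and
degree $O(t\log n)$; for larger $t$, singletons do the same. The term
$(k/\alpha)^2\log^3 n$ then becomes $(k/\alpha)^2\log^2 n$.

Blocks, on the other hand, arise from any proof of the theorem. Take the queries
of Theorem~\ref{thm:main} for $\alpha=k$, and let a set $R$ with $|R|\le k$ meet
$s$ of them. The subsets of $R$ have distinct feedback, so $2^{|R|}\le(k+1)^s$,
and the queries themselves satisfy Lemma~\ref{lem:blocks}. It would be
interesting to construct blocks directly with a small value of $L$, as this
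value governs all the unspecified polylogarithmic factors.

\end{document}
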